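\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Recurrent Linear Networks as Buffers: A Capacity Law for Compressed Sensing of Bursty Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which sparse input streams can be recovered through a time-invariant linear network with $m$ inputs, $n$ nodes and $p$ outputs, when the initial state is unknown. The input may have up to $\sigma+\rho(T-1)$ nonzero entries in any $T$ consecutive steps, where $\sigma\ge\rho\ge1$. For $m\ge2p$ and $p\le n\le pe^{cp}$, we prove that some network permits stable recovery of all such inputs if and only if, up to absolute constants,
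\[
\sigma\lesssim \frac{n}{\log(em/p)}\qquad\text{and}\qquad\rho\lesssim\frac{p}{\log(em/p)}.
\]
Recovery is by $\ell_1$ minimization and holds over every horizon, apart from a guard interval of fixed length at each end. Thus the outputs set the sustained rate and the nodes set the burst size. The main tool is a restricted isometry theorem, free of extra logarithmic factors, for stable networks with a roughly flat frequency response and Gaussian input weights. Its hypotheses can be checked from the observability Gramian and the transfer function. For noiseless identifiability we obtain an exact law in all dimensions: almost every network behaves as a queue of size $n-p$ served at rate $p$, and no network does better.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} recurrent linear network turns an input stream $u_k\in\R^m$ into an output stream $y_k\in\R^p$ by way of a state $r_k\in\R^n$:
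\begin{equation}\label{model}
r_{k+1}=Ar_k+Bu_k+d_k,\qquad y_k=Cr_k+e_k.
\end{equation}
Here $d_k$ is a disturbance and $e_k$ is noise. If $p$ is smaller than $m$, recovering a sparse input is a compressed sensing problem. We ask what the unobserved nodes contribute to it. The answer is that they form a buffer. They hold a burst that is too large for one output sample and release it over later samples.

\subsection{Motivation}

Kafashan, Nandi and Ching \cite{KNC} asked how the dynamics of \eqref{model} can give an advantage in sparse input recovery. They sought verifiable conditions on the network and left a theory of random networks for future work. Their guarantees assume that $B$ or $CB$ is a restricted isometry, so a static network would already recover the inputs that they cover. The advantage they identify is the filtering of disturbances.

This leaves open whether dynamics enlarge the class of recoverable signals, and by how much. The question matters when activity is intermittent, as in a sensory population that is quiet between stimuli. A static network needs enough outputs for the busiest instant. One would like to pay only for the average activity.

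The difficulty is that the same weights act at every step. The measurement matrix is block Toeplitz, its randomness does not grow with the horizon, and its range is confounded with the response to an unknown initial state.

\subsection{Paper Contributions}

\begin{enumerate}
\item We find exactly which sequences of sparsity levels are identifiable from noiseless data (Theorem~\ref{exact}). Almost every network attains this limit, as does an explicit family.
\item We prove a restricted isometry theorem for stable networks with a roughly flat frequency response and Gaussian $B$ (Theorem~\ref{rip}). For $s$ nonzero entries in $T$ steps, the observability Gramian needs effective rank of order $s\log(emT/s)+T\log(emT)$. When $T\le\min(s,m)$, this is the order of the number of rows needed by a matrix with independent Gaussian entries.
\item For such networks we bound the error of $\ell_1$ minimization under noise and disturbance (Theorem~\ref{recovery}). One draw of $B$ serves all horizons, initial states and admissible supports. With suitable weights, the error at each time away from the ends of the horizon has a bound that does not grow with the horizon.
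\item We determine the achievable burst sizes and rates up to absolute constants, for $m\ge2p$, $p\le n\le pe^{cp}$ and rates $\rho\ge1$ (Theorem~\ref{capacity}). The converse applies to every network and every decoder. A ring is optimal, and so is a random orthogonal network with $p\gtrsim\log n$ outputs (Proposition~\ref{orth}).
\end{enumerate}

\subsection{Prior Results in Sparse Input Recovery}

One line of work bounds the sparsity of each $u_k$. Sefati, Cowan and Vidal \cite{SCV} give a coherence condition for recovery. For $p<n$, \cite{KNC} uses a combinatorial rank condition and bounds the error of sparse minimizers. Poe, Mallada and Vidal characterize identifiability and $\ell_1$ recovery \cite{PMV1}, and invertibility with delay \cite{PMV2}, for a given system. These characterizations quantify over supports and do not determine the best performance available in given dimensions. See \cite{survey} for a recent survey.

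A second line concerns short-term memory, where all nodes are read at one instant \cite{CYR1,CYR2}. With several input streams, \cite{CYR2} needs a number of nodes of order $s\log^5(mT)$, times a coherence factor. Restricted isometry bounds for random convolutions \cite{RN,KMR} also carry extra logarithms. Mendelson, Rauhut and Ward \cite{MRW} obtain recovery at the optimal order for randomly subsampled convolutions, with sparsity below roughly the square root of the dimension. Theorem~\ref{rip} allows general recurrent dynamics and sparsity proportional to the dimension. It does not cover convolutions with a single output.

Papyan, Sulam and Elad \cite{PSE} showed that local sparsity can give guarantees independent of signal length in convolutional models. Their coherence bounds allow a local sparsity of the order of the square root of the filter length. Our input class is the traffic model of Cruz \cite{Cruz}, and the queue in Theorem~\ref{exact} resembles the information debt of streaming codes \cite{Martinian}. Other borrowed ideas are credited where they are used.

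\subsection{Paper Outline}

Section II defines the problem. Section III treats identifiability, stable recovery and optimal design. Section IV gives examples and Section V concludes. Three supporting proofs are in the appendices.

\section{Problem Formulation}

The matrices in \eqref{model} are known, and $1\le p\le n$. We observe $y_0,\dots,y_K$, where $K\ge1$. The initial state $r_0$ and the input $u=(u_0,\dots,u_{K-1})$ are unknown. We write $\|\cdot\|$ for Euclidean and operator norms and assume $\|e_k\|\le\epsilon$ and $\|d_k\|\le\epsilon'$. Norms of a sequence are taken over all its entries.

Given positive weights $w_k$, put $\|u\|_{1,w}=\sum_kw_k\|u_k\|_1$. Our decoder is the convex program
\[
(P)\qquad\underset{r,\,u}{\text{minimize}}\ \ \|u\|_{1,w}\quad\text{subject to}\quad\|r_{k+1}-Ar_k-Bu_k\|\le\epsilon',\quad\|y_k-Cr_k\|\le\epsilon.
\]
With $w\equiv1$ and $\epsilon'=0$, this is Problem $(P2)$ of \cite{KNC}. If also $\epsilon=0$, it is their $(P1)$.

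\begin{defn}\label{carry}
Let $\sigma\ge\rho\ge1$ be integers. An input is \emph{$(\sigma,\rho)$-sparse} if, for every $T$, any $T$ consecutive steps contain at most $\sigma+\rho(T-1)$ nonzero entries. A network \emph{carries} $(\sigma,\rho)$ if there is an integer $D\ge0$ and, for each $K$, a map $y\mapsto u^*$ such that
\begin{equation}\label{instance}
\|u^*-u\|_1\le4\min\{\|u-v\|_1:\ v\text{ is }(\sigma,\rho)\text{-sparse}\}
\end{equation}
when $\epsilon=\epsilon'=0$, for every $r_0$ and every $u$ that vanishes outside $D\le k<K-D$.
\end{defn}

The input model of \cite{KNC} is the case $\sigma=\rho$. Inequality \eqref{instance} asks for exact recovery of sparse inputs and stable recovery of nearly sparse ones. A guard interval is unavoidable for large bursts, since the last input reaches the data only through the $p$ numbers $CBu_{K-1}$. Theorem~\ref{recovery} will also allow activity in the guard intervals.

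\section{Results}

We first settle identifiability. We then give a criterion for stable recovery in a given network, and finally optimize over networks.

\subsection{Preliminaries}

If $A$ is stable, meaning that its spectral radius is less than one, define
\[
W=\sum_{k\ge0}(A^k)^\top C^\top CA^k,\qquad H(\omega)=C(e^{\ii\omega}I-A)^{-1},\qquad|x|_W=(x^\top Wx)^{1/2}.
\]
Then $|x|_W$ is the norm of the free response from the state $x$, and $W$ is the mean of $H^*H$ over $\omega$. For $C\ne0$ we choose the units of the output so that $\Tr W=1$.

\begin{defn}
The \emph{effective size} of $(A,C)$ is $\nu=\Tr W/\|W\|\le n$. The pair is \emph{$\kappa$-flat} if
\[
\kappa^{-1}\le\|H(\omega)\|_F^2\le\kappa\qquad\text{for all }\omega.
\]
It has \emph{memory $L$}, for a positive integer $L$, if $(A^L)^\top WA^L\preceq W/2$.
\end{defn}

These properties involve a Lyapunov equation and one scalar frequency response. No search over supports is needed.

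For a finitely supported input $u$, let $Gu$ be the entire noiseless response from rest, $(Gu)_k=\sum_{t<k}CA^{k-1-t}Bu_t$. We call a matrix \emph{Gaussian} if its entries are independent $\mathcal N(0,1)$ variables. For a $\kappa$-flat pair and Gaussian $B$, Parseval's identity gives
\begin{equation}\label{mean}
\kappa^{-1}\|u\|^2\le\E\|Gu\|^2\le\kappa\|u\|^2.
\end{equation}

Positive constants $c$, and those implicit in $\lesssim$ and $\asymp$, depend at most on $\kappa$. We use Gaussian concentration and the Sudakov--Fernique and Hanson--Wright inequalities in their standard forms \cite{Vershynin}.

\subsection{Case 1: Exact Identifiability without Disturbance or Noise}

A network \emph{identifies} the levels $(s_0,\dots,s_{K-1})$ if its noiseless output determines $(r_0,u)$ among all initial states and all inputs with $\|u_k\|_0\le s_k$. Put $\bar s_k=\min(2s_k,m)$ and define a queue by
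\[
q_0=n-p,\qquad q_{k+1}=\max(q_k+\bar s_k-p,\,0).
\]
It starts full because the initial state is unknown.

\begin{thm}[Exact buffer law]\label{exact}
Some network with dimensions $(m,n,p)$ identifies $(s_0,\dots,s_{K-1})$ if and only if
\begin{equation}\label{queue}
q_k\le n-p\ \text{ for all }k,\qquad\text{and}\qquad q_K=0.
\end{equation}
Lebesgue-almost every $(A,B,C)$ identifies all levels satisfying \eqref{queue}, for all $K$ at once. So does every network with $C=[I_p\ 0]$ and $A=[A_1\ A_2]$, where $A_1$ has $p$ columns and all minors of $[A_2\ B]$ are positive.
\end{thm}

For example, $[A_2\ B]$ can have entries $1/(i+j)$.

\begin{proof}
By linearity, identification fails exactly when some nonzero pair $(x_0,h)$ with $\|h_k\|_0\le\bar s_k$ has zero output. Write $x_k$ for its states.

\emph{Necessity.} If $b\ge1$ and $q_b>0$, then for some $a<b$,
\[
q_b=\sum_{k=a}^{b-1}(\bar s_k-p)+(n-p)\mathbf 1_{\{a=0\}}.
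\]
Fix supports of sizes $\bar s_k$ for $a\le k<b$, and set $h_k=0$ at other times. Let $x_0\in\ker C$ if $a=0$, and $x_0=0$ otherwise. These pairs form a space of dimension at least $q_b+p(b-a)$.

If $q_b>n-p$, impose $Cx_k=0$ for $a<k<b$ and $x_b=0$. This is $n-p+p(b-a)$ linear conditions. If $b=K$, we may instead impose the $p(b-a)$ conditions $Cx_k=0$ for $a<k\le K$. So whenever \eqref{queue} fails, a nonzero pair has zero output.

\emph{Sufficiency.} We count sign changes, as is classical for totally positive systems \cite{Schwarz}. Let $\chi(v)$ be the number of runs of equal signs in $v$ after its zeros are deleted, with $\chi(0)=0$. Put $M=[A_2\ B]$. For $v\ne0$, the variation diminishing theorem \cite[Ch.~3]{Pinkus} gives two facts. However the zeros of $Mv$ are replaced by signs, the result has at most $\chi(v)$ runs. Also, $Mv=0$ forces $\chi(v)>n$.

If the output vanishes, then $x_k=(0,z_k)$ with $z_k\in\R^{n-p}$, and $(0,z_{k+1})=M(z_k,h_k)$. When $z_{k+1}\ne0$, fill the first $p$ zeros with alternating signs to get
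\[
\chi(z_{k+1})+p\le\chi(z_k,h_k)\le\chi(z_k)+\bar s_k.
\]
By induction $\chi(z_k)\le q_k$, so $z_K=0$. Furthermore,
\[
\chi(z_k,h_k)\le q_k+\bar s_k\le q_{k+1}+p\le n.
\]
Hence $z_{k+1}=0$ implies $(z_k,h_k)=0$. Backward induction gives $(x_0,h)=0$.

\emph{Generic networks.} Fix $K$, levels satisfying \eqref{queue}, and supports of sizes $\bar s_k$. The Gram determinant of the map from $(x_0,h)$ to the output is a polynomial in $(A,B,C)$. We have shown that it is not identically zero, so its zero set has measure zero. There are countably many such choices.
\end{proof}

Theorem~\ref{exact} gives neither an efficient decoder nor control of conditioning. We turn to these next.

\subsection{Case 2: Stable Recovery in the Presence of Disturbance and Noise}

\begin{thm}[Restricted isometry]\label{rip}
Let $A$ be stable, let $(A,C)$ be $\kappa$-flat with effective size $\nu$, and let $B$ be Gaussian. Let $1\le s\le mT$ and $0<\delta<1$. If
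\[
s\log(emT/s)+T\log(emT)\le c\,\delta^2\nu,
\]
then with probability at least $1-\exp(-\delta^2\nu/8T)$, every $s$-sparse input $u$ supported on $T$ consecutive steps satisfies
\[
\big|\,\|Gu\|-(\E\|Gu\|^2)^{1/2}\big|\le\delta\|u\|.
\]
\end{thm}

Let $\cS$ be the set of $s$-sparse unit vectors $u=(u_0,\dots,u_{T-1})$. Put $N=3T$ and, for $1\le a\le N$,
\[
\omega_a=2\pi a/N,\qquad\hat u_a=N^{-1/2}\sum_ku_ke^{-\ii\omega_ak}.
\]
Then $\sum_a\|\hat u_a\|^2=\|u\|^2$. The key lemma bounds the correlation of a sparse signal with filtered noise, when the filter may be chosen after the noise has been seen.

\begin{lem}\label{mult}
Let $P_1,\dots,P_N$ be fixed complex $q\times m$ matrices whose columns have norm at most $\mu$, and let $R^2=\sup_{u\in\cS}\sum_a\|P_a\hat u_a\|^2$. Let $\xi_1,\dots,\xi_N\in\mathbb C^q$ have independent standard normal real and imaginary parts. Then
\[
\E\sup_{\lambda\in\R^N,\ \|\lambda\|\le1}\ \sup_{u\in\cS}\ \sum_a\lambda_a\re\langle\xi_a,P_a\hat u_a\rangle\lesssim\mu\sqrt{\frac{s\log(emT/s)}{N}}+R\sqrt{\log(2N)}.
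\]
\end{lem}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rip}]
By time invariance and scaling it suffices to treat $u\in\cS$. Put
\[
\eta^2=\big(s\log(emT/s)+T\log(emT)\big)/\nu.
\]

\emph{Step 1: Discretization.} The form $\|Gu\|^2$ depends only on the Fourier coefficients of $H^*H$ of order $|j|<T$. Let $f_t$ be the Fej\'er kernel, with coefficients $(1-|j|/t)_+$. Convolution with $2f_{2T}-f_T$ preserves the relevant coefficients. After convolution with either kernel, the integrand in Parseval's formula is a trigonometric polynomial of degree less than $N$. Its mean therefore equals its average over the $\omega_a$.

It follows that $\|Gu\|^2=2Q_1(u)-Q_2(u)$, where each of $Q_1,Q_2$ has the form
\begin{equation}\label{disc}
Q(u)=\sum_{a=1}^N\|H_aB\hat u_a\|^2,\qquad\|H_a\|_F^2\le\kappa,\qquad\sum_aH_a^*H_a=NW\preceq\frac N\nu I.
\end{equation}
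Here $H_a$ is the square root of the positive semidefinite matrix $(f_t*(H^*H))(\omega_a)$. We show that $\Delta=\E\sup_{\cS}|Q-\E Q|\lesssim\eta$.

\emph{Step 2: Decoupling.} Let $B'$ be an independent copy of $B$. The matrices $(B\pm B')/\sqrt2$ are again independent and Gaussian. Jensen's inequality and polarization thus give
\[
\Delta\le2\,\E\sup_{u\in\cS}|Z_u|,\qquad Z_u=\re\sum_a\langle H_aB\hat u_a,H_aB'\hat u_a\rangle.
\]

\emph{Step 3: Gaussian comparison.} Condition on $B$. Define $P_av=(v,H_aBv)$ and $x_a(u)=P_a\hat u_a$. The variable $Z_u$ is the Frobenius inner product of $B'$ with $\re\sum_aH_a^*(H_aB\hat u_a)\hat u_a^*$. The matrix $(H_aB\hat u_a)\hat u_a^*$ is a block of $x_a(u)x_a(u)^*$. Hence \eqref{disc} gives
\[
\E_{B'}(Z_u-Z_v)^2\le\frac N\nu\sum_a\big\|x_a(u)x_a(u)^*-x_a(v)x_a(v)^*\big\|_F^2.
\]
Any two complex vectors satisfy
\[
\|xx^*-zz^*\|_F^2\le2\,\big\|\,\|x\|x-\|z\|z\,\big\|^2,
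\]
because the right side minus the left is at least $2(\|x\|\|z\|-\re\langle x,z\rangle)^2$. The Sudakov--Fernique inequality on $\cS\cup\{0\}$ now yields
\[
\E_{B'}\sup_{u\in\cS}|Z_u|\le2\sqrt{\frac{2N}\nu}\ \E_\xi\sup_{u\in\cS\cup\{0\}}\sum_a\|x_a(u)\|\re\langle\xi_a,P_a\hat u_a\rangle.
\]
The multiplier $(\|x_a(u)\|)_a$ has norm at most $R$, where $R^2=1+\sup_\cS Q$. Let $\mu$ be the largest column norm of the $P_a$. By Lemma~\ref{mult}, the last display is $\lesssim\eta(R\mu+R^2)$.

\emph{Step 4: Closing the estimate.} We have $\E R^2\le1+\kappa+\Delta$. The norm of each column of $H_aB$ has mean at most $\sqrt\kappa$ and is a $\sqrt{N/\nu}$-Lipschitz function of $B$. Concentration and a union bound give $\E\mu^2\lesssim1+N\log(emN)/\nu\lesssim1$. Thus $\Delta\lesssim\eta(1+\Delta)$. Since $\Delta$ is finite and $\eta$ is small, $\Delta\lesssim\eta$.

Let $\phi(B)=\sup_\cS|\,\|Gu\|-(\E\|Gu\|^2)^{1/2}|$. By Step 1 and \eqref{mean}, $\E\phi\lesssim\eta$, so $\E\phi\le\delta/2$ if $c$ is small. For $u\in\cS$,
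\[
\|Gu\|\le\sum_k|Bu_k|_W\le\sqrt{T/\nu}\,\|B\|_F.
\]
As $G$ is linear in $B$, the function $\phi$ is $\sqrt{T/\nu}$-Lipschitz. Gaussian concentration completes the proof.
\end{proof}

We now pass from a short input applied at rest to an arbitrary horizon with an unknown initial state. Put
\[
\bar\epsilon=\sqrt L\,\epsilon+L\epsilon'/\sqrt\nu.
\]

\begin{thm}[Stable recovery]\label{recovery}
There are $c_1,c_2>0$, depending only on $\kappa$, with the following property. Let $A$ be stable, let $(A,C)$ be $\kappa$-flat with memory $L$ and effective size $\nu$, and let $B$ be Gaussian. Suppose that $1\le s\le mL$ and
\begin{equation}\label{crit}
s\log(emL/s)+L\log(emL)\le c_1\nu.
\end{equation}
Put $D=\lceil c_2L\log(2s)\rceil$. With probability at least $1-e^{-c_1\nu/L}$, the following hold for all $K$, $r_0$, $u$ and admissible $d,e$, and every minimizer $u^*$ of $(P)$.
\begin{enumerate}
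\item[(a)] Suppose that $|\log(w_{k+1}/w_k)|\le c_1/L$ for all $k$. Let $S$ be a set of input coordinates at times $D\le k<K-D$, with at most $s$ of them in any $L$ consecutive steps. Then
\begin{equation}\label{global}
\|u^*-u\|_{1,w}\le4\|u_{S^c}\|_{1,w}+c_2\sqrt s\,\bar\epsilon\,\frac1L\sum_kw_k.
\end{equation}
\item[(b)] Suppose that in any $L$ consecutive steps, $u$ has at most $s$ nonzero entries and norm at most $\bar u$. Let $D\le t<K-D$ and $w_k=e^{-c_1|k-t|/L}$. Then
\[
\|u_t^*-u_t\|\le c_2\left(\bar\epsilon+\bar u\,e^{-c_1(\min(t,K-t)-D)/L}\right).
\]
\end{enumerate}
\end{thm}

The proof uses a deterministic local estimate. Let $h^{(j)}$ be the restriction of an input $h$ to the block $[jL,(j+1)L)$, for $0\le j<\lfloor K/L\rfloor$.

\begin{lem}\label{local}
There is a positive integer $\Lambda$, depending only on $\kappa$, with the following property. Let $(A,C)$ have memory $L$ and effective size $\nu$. Let $s'\ge2$ be an integer, and suppose that
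\begin{equation}\label{twosided}
(2\sqrt\kappa)^{-1}\|v\|\le\|Gv\|\le2\sqrt\kappa\,\|v\|
\end{equation}
for every $s'$-sparse $v$ supported on $2\Lambda L$ consecutive steps. If $\|x_{k+1}-Ax_k-Bh_k\|\le2\epsilon'$ and $\|Cx_k\|\le2\epsilon$ throughout the horizon, then
\begin{equation}\label{localeq}
\|h^{(j)}\|\lesssim\frac1{\sqrt{s'}}\sum_i2^{-|i-j|/(2\Lambda)}\|h^{(i)}\|_1+\bar\epsilon
\end{equation}
for every block $j$ with at least $\Lambda\lceil\log_2s'\rceil$ blocks on each side.
\end{lem}

\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{recovery}]
Let $s'=\Gamma s$, where the integer $\Gamma\ge2$ will depend only on $\kappa$. Apply Theorem~\ref{rip} with $T=2\Lambda L$, sparsity $\min(s',mT)$ and $\delta=1/(2\sqrt\kappa)$. Its hypothesis follows from \eqref{crit} once $c_1$ is small in terms of $\Lambda$, $\Gamma$ and $\kappa$. So \eqref{twosided} holds with the stated probability. The rest of the argument is deterministic.

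The true trajectory is feasible for $(P)$, so Lemma~\ref{local} applies to $h=u^*-u$ and $x=r^*-r$. For large $c_2$, it covers every block that meets $[D,K-D)$. Require $c_1\le(\log2)/(4\Lambda)$. Then the weights are comparable within a block, and $w_{jL}\le2^{|i-j|/(4\Lambda)}w_{iL}$. Each block contains at most $s$ coordinates of $S$. Multiplying \eqref{localeq} by $\sqrt s\,w_{jL}$ and summing gives
\[
\|h_S\|_{1,w}\lesssim\Gamma^{-1/2}\|h\|_{1,w}+\sqrt s\,\bar\epsilon\,L^{-1}\sum_kw_k,
\]
with a constant independent of $\Gamma$ and $c_1$. Fix $\Gamma$ so that the coefficient of $\|h\|_{1,w}$ is at most $1/4$. Minimality of $u^*$ gives
\[
\|h\|_{1,w}\le2\|h_S\|_{1,w}+2\|u_{S^c}\|_{1,w},
\]
and \eqref{global} follows.

For (b), let $S$ be the support of $u$ within $[D,K-D)$. Geometric summation gives $\sum_kw_k\lesssim L$ and
\[
\|u_{S^c}\|_{1,w}\lesssim\sqrt s\,\bar u\,e^{-c_1(\min(t,K-t)-D)/L}.
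\]
For the block containing $t$, \eqref{localeq} gives $\|h_t\|\lesssim\|h\|_{1,w}/\sqrt s+\bar\epsilon$. Now use the bound just proved for $\|h\|_{1,w}$. None of the implicit constants depends on $D$, so $c_2$ can be chosen last.
\end{proof}

\begin{rem}
With $w\equiv1$ and no noise, (a) shows that $(P1)$ recovers every input supported on such a set $S$ exactly. This includes bursts of $s>p$ simultaneous entries whenever $s\le m$ and \eqref{crit} holds, although $CB$ cannot be injective on them. Part (b) gives a streaming decoder. It needs only a window of data around $t$, because the state at the start of the window may be arbitrary.
\end{rem}

\subsection{Case 3: Optimal Network Design}

\begin{thm}[Capacity law]\label{capacity}
There are absolute constants $c_3,c_4>0$ such that the following hold for $m\ge2p$, $n\ge p$ and $\sigma\ge\rho\ge1$.
\begin{enumerate}
\item[(a)] If $n\le pe^{c_3p}$ and
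\[
\sigma\le\frac{c_3\,n}{\log(em/p)},\qquad\rho\le\frac{c_3\,p}{\log(em/p)},
\]
then some stable network with these dimensions carries $(\sigma,\rho)$. The decoder is $(P1)$, and $D\lesssim(n/p)\log(2n)$.
\item[(b)] If any network with these dimensions carries $(\sigma,\rho)$, then
\[
\sigma\le\frac{c_4\,n}{\log(em/p)},\qquad\rho\le\frac{c_4\,p}{\log(em/p)}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) We use a ring, an architecture familiar from reservoir computing \cite{RT}. Put $L=\lfloor n/p\rfloor$ and $n'=pL\ge n/2$, and leave $n-n'$ nodes disconnected. On the others, let $A$ be $\gamma$ times the cyclic shift, with $\gamma^L=1/2$, and let $C$ read every $L$th node.

Before normalization, $W$ is diagonal on the ring with entries in $[1/3,4/3]$, and $(A^L)^\top WA^L=W/4$. Also, $\|H(\omega)\|_F^2$ is a constant multiple of $|1-\gamma^{n'}e^{-\ii n'\omega}|^{-2}$. So the ring is $9$-flat, has memory $L$, and satisfies
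\begin{equation}\label{good}
\nu\asymp pL\asymp n.
\end{equation}

Let $s=\sigma+\rho L$, which bounds the number of nonzero entries in $L$ steps. Then $L\le s\lesssim c_3pL/\log(em/p)$. The function $x\log(emL/x)$ increases on $(0,mL]$. For small $c_3$ it follows that
\[
L\log(em)\le s\log(emL/s)\lesssim c_3\log(1/c_3)\,pL.
\]
Moreover $L\log L\lesssim c_3pL$. By \eqref{good}, condition \eqref{crit} holds when $c_3$ is small. Choose $B$ in the event of Theorem~\ref{recovery}. Given a $(\sigma,\rho)$-sparse $v$, apply \eqref{global} with $w\equiv1$ and with $S$ the support of $v$ within $[D,K-D)$. This gives \eqref{instance}.

(b) We adapt the volume argument of \cite{FPRU}. Put $T=\lceil2n/p\rceil$, so that $2n\le pT\le3n$. Take $K=T+2D$ and $r_0=0$, and consider inputs supported on $[D,D+T)$. The entire output is determined by the linear image
\[
\Phi u=(y_{D+1},\dots,y_{D+T-1},r_{D+T}),
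\]
whose dimension is $M=n+p(T-1)<2pT\le mT$. Thus $\Phi$ is not injective. This forces $\rho<m$ and $\sigma<mT$, since otherwise all these inputs would be $(\sigma,\rho)$-sparse.

Let $s$ be either $\sigma$ or $\rho T$. Choose $s$ disjoint groups of $g=\lfloor mT/s\rfloor$ coordinates. In the second case, place $\rho$ groups within each step. An input with one entry $\pm1$ in each group and zeros elsewhere is $(\sigma,\rho)$-sparse. Greedy selection gives a set $X$ of such inputs, any two differing in at least $s/4$ groups, with
\[
|X|\ge\frac{(2g)^s}{\sum_{j\le s/4}\binom sj(2g-1)^j}\ge\left(\frac{2g}{e^{0.57}(2g-1)^{1/4}}\right)^s.
\]
Hence $\log|X|\gtrsim s\log(emT/s)$. Distinct elements of $X$ are at $\ell_1$ distance at least $s/2$.

Give the range of $\Phi$ the norm $|z|=\min\{\|h\|_1:\Phi h=z\}$. Suppose that $v\ne v'$ lie in $X$ and $\Phi h=\Phi(v-v')$. The inputs $v$ and $v'+h$ have the same output, which the decoder must map to $v$. By \eqref{instance}, $\|v-v'-h\|_1\le4\|h\|_1$, so $\|h\|_1\ge s/10$. Thus $\Phi X$ is an $s/10$-separated subset of a ball of radius $s$. Comparison of volumes gives $|X|\le21^M$.

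With $x=s/T\le m$, we have shown that $x\log(em/x)\lesssim p$. In particular $x\lesssim p$, so $\log(em/p)\lesssim\log(em/x)$. Therefore $x\lesssim p/\log(em/p)$. The two choices of $s$ give the two bounds.
\end{proof}

\begin{rem}
The restriction $n\le pe^{c_3p}$ is automatic in the setting $n\le m$ of \cite{KNC}, because $1\le\rho\le c_3p/\log(em/p)$ implies $m\le pe^{c_3p}$. A static network is equivalent to one with $n=p$. Within the range of (a), dynamics therefore multiply the largest burst by a factor of order $n/p$, and can increase the sustained rate by at most a constant factor. When $m\asymp p$, no logarithm remains: a burst may contain a number of events proportional to the number of nodes.
\end{rem}

\section{Examples}

\subsection{Example 1: The Rank Condition for Generic Networks}

For a constant level $s$ with $2s\le m$, condition \eqref{queue} reduces to
\begin{equation}\label{const}
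K(p-2s)\ge n-p.
\end{equation}
Identifiability is equivalent to the rank condition of \cite{KNC} together with injectivity of $CB$ on $s$-sparse vectors \cite[Thm.~1]{PMV1}. Simulations in \cite{KNC} suggested that Gaussian networks almost always satisfy the rank condition. Theorem~\ref{exact} proves this under \eqref{const}, and shows that identifiability is impossible otherwise.

The neuronal example of \cite{KNC} has $n=50$ and $p=30$. If its ten time steps are read as ten output samples, then $K=9$ and \eqref{const} allows $2s\le27.7\ldots$. This agrees with the cutoff of $27$ found there numerically.

\subsection{Example 2: Random Orthogonal Networks}

Optimal performance does not require a specially wired network.

\begin{prop}\label{orth}
There are absolute constants $c_5,c_6,c>0$ with the following property. Let $c_6\log(2n)\le p\le n$, and divide the unit circle into $\ell=\lceil c_5n/p\rceil$ equal arcs. Let $U$ be an orthogonal $n\times n$ matrix with between $n/(2\ell)$ and $2n/\ell$ eigenvalues in each arc. Put $A=(1-1/\ell)U$ and let $C$ be Gaussian. With probability at least $1-e^{-cp}$, the normalized pair $(A,C)$ is $\kappa$-flat for an absolute $\kappa$, has memory $L\asymp n/p$, and has $\nu\asymp n$.
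\end{prop}

\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

For a Haar orthogonal matrix, the number of eigenvalues in an arc of the open upper half circle is a sum of independent Bernoulli variables. Its mean is within $O(1)$ of the uniform value \cite{MM}. By Chernoff's bound, the eigenvalue hypothesis then holds with probability at least $1-e^{-cp}$ if $c_6$ is large.

The proof of Theorem~\ref{capacity}(a) used the ring only through its flatness, its memory and \eqref{good}. So, for such $p$, a damped Haar orthogonal $A$ with independent Gaussian $B$ and $C$ achieves that statement, with a smaller $c_3$, with probability at least $1-3e^{-cp}$.

\subsection{Example 3: Symmetric Networks}

Let $A$ be stable and symmetric. Its eigenvalues are real, so
\[
\kappa^{-1}\le\|H(\pi/2)\|_F^2\le\|C\|_F^2\le p\|W\|=p/\nu.
\]
Thus $\nu\le\kappa p$, however many nodes there are. At fixed flatness, criterion \eqref{crit} can certify bursts much larger than $p$ only for asymmetric connectivity.

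\section{Conclusion}

\subsection{Summary}

For sparse input recovery, the nodes of a linear network provide storage and the outputs provide throughput. This is exact for noiseless identifiability. For stable recovery it holds up to constants, in the range of Theorem~\ref{capacity}, with each nonzero entry costing $\log(em/p)$ units of either resource.

\subsection{Implications and Future Work}

A network can be assessed through its flatness, memory and effective size, after which Gaussian input weights suffice. Its readout can then be sized for average activity. We have not determined the sharp constants for stable recovery, or whether the factor $\log(2s)$ in the guard length is needed. Rates below one event per step, and networks with more than $pe^{cp}$ nodes, lie outside our capacity law.

\appendices

\section{Proof of Lemma~\ref{mult}}\label{appA}

We reveal the maximizing multiplier from its largest entries to its smallest. At each stage, the noise on the selected frequencies is close to fresh Gaussian noise, because the selection has little entropy. Bounding selection bias by information is an idea of \cite{RZ}, and a multiscale version appears in \cite{AAV}.

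We use Talagrand's inequality \cite{Talagrand}. It states that a random vector $Y$ can be coupled with a standard Gaussian vector $Z$ so that $\E\|Y-Z\|^2$ is at most twice the relative entropy of $Y$ with respect to $Z$. Complex vectors are regarded as real vectors of twice the dimension.

\emph{Step 1: Profiles.} Let $F(\lambda)=\sup_{u\in\cS}\sum_a\lambda_a\re\langle\xi_a,P_a\hat u_a\rangle$, a convex function. Put $J=\lfloor\log_2N\rfloor$. Consider ordered partitions $(E_0,\dots,E_J)$ of $\{1,\dots,N\}$ with $|E_j|=2^j$ for $j<J$. Then $|E_J|\le2^J$. For $\theta=(\theta_0,\dots,\theta_J)$, let $V_\theta$ consist of the vectors whose entries are $\pm\theta_j$ on $E_j$, over all partitions and signs.

Let $\|\lambda\|\le1$, and let $\lambda_1^*\ge\lambda_2^*\ge\cdots$ be its sorted absolute values. Then $\sum_j2^j(\lambda^*_{2^j})^2\le2$. Round each term up to a multiple of $1/(J+1)$, and call the result $2^j\theta_j^2$. Then $\lambda$ lies in the convex hull of $V_\theta$, and
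\begin{equation}\label{profile}
\sum_j2^j\theta_j^2\le3.
\end{equation}
At most $\binom{4(J+1)}{J+1}\le(2N)^4$ profiles $\theta$ arise. For each of them, $\max_{V_\theta}F$ is a $\sqrt3R$-Lipschitz function of $\xi$. By Gaussian concentration, maximizing over profiles adds $O(R\sqrt{\log(2N)})$ to the largest expectation. We may therefore fix $\theta$.

\emph{Step 2: Coupling.} Choose a maximizing partition and signs, breaking ties by a fixed order. Let $\tau_j$ record $E_j$ and its signs. Let $Y_j$ list the signed vectors $\pm\xi_a$, $a\in E_j$, in increasing order of $a$. Let $\mathcal F_j$ be generated by $\tau_0,\dots,\tau_j$ and $Y_0,\dots,Y_{j-1}$.

Fix a value of $(\tau_0,\dots,\tau_j)$ with probability $\pi_0>0$. On this event, $(Y_0,\dots,Y_j)$ is a fixed signed subvector of $\xi$. Its conditional density relative to standard Gaussian measure is thus at most $1/\pi_0$, and its relative entropy is at most $\log(1/\pi_0)$. By the chain rule, the same number bounds the average relative entropy of $Y_j$ given $Y_0,\dots,Y_{j-1}$ on this event.

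The tuple $(\tau_0,\dots,\tau_j)$ takes at most $(2N)^{2^{j+1}}$ values. Averaging over them, the expected relative entropy of $Y_j$ given $\mathcal F_j$ is at most $2^{j+1}\log(2N)$. Apply Talagrand's inequality conditionally on $\mathcal F_j$. We obtain $Z_j$ that is standard Gaussian given $\mathcal F_j$, with
\begin{equation}\label{couple}
\E\|Y_j-Z_j\|^2\le2^{j+2}\log(2N).
\end{equation}
Any auxiliary randomness in this coupling is taken independent of everything else and included in $\mathcal F_{j+1}$. This leaves the conditional laws of the later $Y_i$ unchanged and makes $Z_j$ measurable with respect to $\mathcal F_{j+1}$.

\emph{Step 3: The two terms.} The sets $E_j$ are disjoint. By the Cauchy--Schwarz inequality,
\[
\max_{V_\theta}F\le R\Big(\sum_j\theta_j^2\|Y_j-Z_j\|^2\Big)^{1/2}+\sup_{u\in\cS}\sum_{k,i}u_{k,i}\,g_{k,i},
\]
where, writing $P_a^{(i)}$ for the $i$th column of $P_a$,
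\[
g_{k,i}=N^{-1/2}\sum_j\theta_j\sum_{a\in E_j}\re\big\langle Z_{j,a},e^{-\ii\omega_ak}P_a^{(i)}\big\rangle.
\]
By \eqref{profile} and \eqref{couple}, the first term has mean at most $R\sqrt{12\log(2N)}$.

Given $\mathcal F_j$, the $j$th summand of $g_{k,i}$ is centered Gaussian with variance at most $2^j\theta_j^2\mu^2/N$. Put $v=3\mu^2/N$. Successive conditioning gives $\E e^{tg_{k,i}}\le e^{vt^2/2}$ for all real $t$, and hence $\E e^{g_{k,i}^2/(4v)}\le\sqrt2$. The square of the second term is the sum $\Sigma$ of the $s$ largest $g_{k,i}^2$. Two applications of Jensen's inequality give
\[
\exp\Big(\frac{\E\Sigma}{4vs}\Big)\le\frac1s\sum_{k,i}\E e^{g_{k,i}^2/(4v)}\le\frac{\sqrt2\,mT}s.
\]
So $\E\sqrt\Sigma\lesssim\mu\sqrt{s\log(emT/s)/N}$, as required.\hfill$\square$

\section{Proof of Lemma~\ref{local}}\label{appB}

Until $\Lambda$ is fixed, implicit constants are independent of it. Sort any input $v$ supported on at most $2\Lambda L$ consecutive steps into groups $v^0,v^1,\dots$ of $s'$ entries of decreasing magnitude. Then $\sum_{j\ge1}\|v^j\|\le\|v\|_1/\sqrt{s'}$, and \eqref{twosided} implies
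\begin{equation}\label{allv}
\|Gv\|\lesssim\|v\|+\frac{\|v\|_1}{\sqrt{s'}},\qquad\|v\|\lesssim\|Gv\|+\frac{\|v\|_1}{\sqrt{s'}}.
\end{equation}
Put $\alpha_j=\|h^{(j)}\|$ and $\beta_j=\|h^{(j)}\|_1/\sqrt{s'}$.

\emph{Step 1: Boundary states.} Let $I=[a,b)$, and let $h^I$ be the restriction of $h$ to $I$. Follow $x$ from time $a$ to time $b$, and let it evolve freely afterwards. The resulting output has norm at most $2\sqrt{|I|}\,\epsilon+|x_b|_W$. It is also the sum of the free response from $x_a$, the response $Gh^I$, and the response to $|I|$ disturbances of norm at most $2\epsilon'$. The last has norm at most $2|I|\epsilon'/\sqrt\nu$. Therefore
\begin{equation}\label{cut}
\|Gh^I\|\le|x_a|_W+|x_b|_W+2\sqrt{|I|}\,\epsilon+2|I|\epsilon'/\sqrt\nu.
\end{equation}
The memory assumption gives $\sum_{k<L}\|CA^kz\|^2\ge|z|_W^2/2$ for every $z$. Use the same decomposition with $I$ equal to block $j$, and keep only the outputs in that block. With \eqref{allv}, this gives
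\begin{equation}\label{state}
|x_{jL}|_W\lesssim\|Gh^{(j)}\|+\bar\epsilon\lesssim\alpha_j+\beta_j+\bar\epsilon.
\end{equation}

\emph{Step 2: Contraction.} We use a discrete form of the hole-filling argument of elliptic regularity. Let block $j$ have at least $\Lambda$ blocks on each side, and put
\[
F_t=\sum_{|i-j|<t}\alpha_i^2,\qquad E=\sum_{|i-j|\le\Lambda}\beta_i+\Lambda\bar\epsilon.
\]
For $1\le t\le\Lambda$, apply \eqref{allv}, \eqref{cut} and \eqref{state} to $I=[(j-t)L,(j+t)L)$. For some $b_0\ge1$ depending only on $\kappa$,
\[
F_t\le\|h^I\|^2\le b_0(\alpha_{j-t}^2+\alpha_{j+t}^2+E^2)=b_0(F_{t+1}-F_t+E^2).
\]
Thus $F_t\le\vartheta(F_{t+1}+E^2)$ with $\vartheta=b_0/(1+b_0)<1$. Iterating,
\[
\alpha_j^2\le\vartheta^\Lambda(2\Lambda+1)\max_{|i-j|\le\Lambda}\alpha_i^2+b_0E^2.
\]
Fix $\Lambda$ so that $\vartheta^\Lambda(2\Lambda+1)\le1/4$. For some $b_1$ depending only on $\kappa$,
\begin{equation}\label{contract}
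\alpha_j\le\frac12\max_{|i-j|\le\Lambda}\alpha_i+b_1\Big(\sum_{|i-j|\le\Lambda}\beta_i+\bar\epsilon\Big).
\end{equation}

\emph{Step 3: Iteration.} Let $\ell=\lceil\log_2s'\rceil$. For the blocks in the statement we may iterate \eqref{contract} $\ell$ times, which gives
\[
\alpha_j\le2^{-\ell}\max_{|i-j|\le\ell\Lambda}\alpha_i+4b_1\sum_i2^{-|i-j|/\Lambda}\beta_i+2b_1\bar\epsilon.
\]
Finally, $\alpha_i\le\sqrt{s'}\beta_i\le2^{\ell/2}\beta_i$. So $2^{-\ell}\alpha_i\le2^{-|i-j|/(2\Lambda)}\beta_i$ whenever $|i-j|\le\ell\Lambda$. This proves \eqref{localeq}.\hfill$\square$

\section{Proof of Proposition~\ref{orth}}\label{appC}

We work with the unnormalized Gaussian $C$. Put $\gamma=1-1/\ell$, $\psi(t)=(1-|t|/\ell)_+$ and
\[
V=\sum_{t\in\mathbb Z}\psi(t)\,U^{-t}C^\top CU^t,\qquad\E V=p\ell I.
\]
Let $\Pi_a$ be the complex spectral projection of $U$ on arc $a$, and let $|a-b|$ denote cyclic distance between arcs.

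Take unit vectors $x$ and $z$ in the ranges of $\Pi_a$ and $\Pi_b$. Then $z^*Vx=\Tr(CMC^\top)$, where $M=\sum_t\psi(t)(U^tx)(U^tz)^*$. In an orthonormal eigenbasis of $U$, with eigenangles $\varphi_j$, the entries of $M$ are $x_j\bar z_l\,f_\ell(\varphi_j-\varphi_l)$. The bound $f_\ell(\varphi)\lesssim\ell/(1+\ell|\varphi|)^2$ on $[-\pi,\pi]$ gives
\[
\|M\|_F\lesssim\frac{\ell}{(1+|a-b|)^2}.
\]
For $0<\tau<1$, the Hanson--Wright inequality gives $|z^*(V-\E V)x|\le\tau p\|M\|_F$, except with probability at most $4e^{-c\tau^2p}$.

Each range has real dimension at most $4n/\ell\le4p/c_5$, so its unit sphere has a $1/4$-net of size at most $9^{4p/c_5}$. There are $\ell^2\le n^2$ pairs of arcs. If $c_5$ and $c_6$ are large in terms of $\tau$, a union bound shows that, with probability at least $1-e^{-c\tau^2p/2}$,
\[
\|\Pi_b(V-\E V)\Pi_a\|\lesssim\frac{\tau p\ell}{(1+|a-b|)^2}\qquad\text{for all }a,b.
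\]
For a small absolute $\tau$, the Schur test gives $\|V-p\ell I\|\le p\ell/2$.

Since $\sum_j\psi(t-j\ell)=1$, comparison of coefficients gives
\[
\gamma^{4\ell}U^{-\ell}VU^\ell\preceq W\preceq\sum_{j\ge0}\gamma^{2(j-1)\ell}U^{-j\ell}VU^{j\ell}.
\]
As $1/4\le\gamma^\ell\le1/e$, all eigenvalues of $W$ are of order $p\ell$. Hence $\nu\asymp n$. Since $\|A^L\|=\gamma^L$, the pair has memory $L$ equal to a large constant multiple of $\ell$.

Finally, $\Pi_a$ commutes with $U$, so $\|C\Pi_a\|_F^2=\Tr(\Pi_aV)/\ell\asymp pn/\ell$. If $e^{\ii\omega}$ lies in arc $b$, then
\[
\|H(\omega)\|_F^2\asymp\sum_a\frac{\ell^2\,\|C\Pi_a\|_F^2}{(1+|a-b|)^2}\asymp pn\ell\asymp\Tr W.
\]
This is flatness with an absolute constant.\hfill$\square$

\end{document}
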